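\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Eff}{\mathscr{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ad}[1]{\langle #1\rangle}

\title{Efficient points in a sum of sets under majority rule:\\ an undecidability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a finite set $B$ to a finite set $A$ of mutually incomparable alternatives may leave the efficient points unchanged. When comparisons are transitive, the sets $B$ for which this can happen are easily described. This paper shows that no algorithm can recognize them when alternatives are compared by majority on three criteria. More generally, for the rule that prefers one alternative to another when it is better on at least $k$ of $q$ criteria, where $q/2<k\le q$, the problem is decidable if and only if $k=q$. For every other quota, the size of the smallest suitable $A$ has no computable bound.
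\end{abstract}

\section{Introduction}

Let alternatives be scored on $q$ criteria, so that each is a point of $\RR^q$, and let an asymmetric relation $P$ record which are better than which. If $xPy$, we say that $x$ \emph{dominates} $y$. The points of a set $S$ that no point of $S$ dominates are its \emph{efficient} points, and they form the set $\Eff(S)$. The set $S$ is \emph{stable} if $\Eff(S)=S$.

Our subject is the equality
\begin{equation}\tag{E}\label{E}
\Eff(A+B)=\Eff(A),
\end{equation}
where $A+B=\{a+b: a\in A,\ b\in B\}$. Yu (1985) and Ehrgott (2005) state it for the product order, with $B$ the orthant of points no better than $0$. Mifrani (2024) undertook a general search for conditions that are necessary or sufficient for it. Theorems 9 and 10 of that paper say that if $B$ consists of $0$ and finitely many points incomparable with $0$, then no finite stable $A$ satisfies (\ref{E}). They assume transitivity, and the paper leaves open whether assumptions of this kind are needed.

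Call a finite set $B$ containing $0$ \emph{absorbable} if some nonempty finite stable set $A$ satisfies (\ref{E}). Under transitivity, the argument behind those theorems identifies the absorbable sets completely. But one of the oldest ways of settling a conflict between criteria is not transitive. Under the \emph{$k$-out-of-$q$ rule}, $x$ dominates $y$ when it is strictly better on at least $k$ criteria. This family runs from simple majority to unanimity. Rules of this type appear in the study of individual choice (May, 1954), in the concordance test of outranking methods (Roy, 1968), and in database queries (Chan et al., 2006). We prove the following.

\begin{maintheorem}
Fix integers $k$ and $q$ with $q/2<k\le q$. Under the $k$-out-of-$q$ rule, there is an algorithm that decides whether a given finite set $B\subseteq\ZZ^q$ is absorbable if and only if $k=q$.
\end{maintheorem}

Testing (\ref{E}) for a given pair of finite sets is of course easy. The theorem concerns results like those just quoted, which say of a set $B$ that the equality fails for every $A$. It shows that no computable condition can describe these sets once the quota falls even one short of unanimity. This is so already for majority on three criteria, the smallest intransitive case.

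Earlier work on sum sets has other aims. Moskowitz (1975) and White (1980) study when a summand may be replaced by its efficient set. Kerb\'er\'en\`es et al.\ (2023), Klamroth et al.\ (2024), Funke et al.\ (2025) and Gokaj et al.\ (2026a,b) compute or approximate $\Eff(A+B)$ for given summands under the product order. We know of no earlier undecidability result on the subject. Our reductions start from theorems of Minsky (1967) and Kari (2003). The idea of storing a counter in closely spaced points, and copying it by an exact translation, comes from the theory of real-time logics (Alur and Henzinger, 1994). Coding labels by numbers with distinct differences is a standard device. The difficulty peculiar to (\ref{E}) is that $A$ is unrestricted. It might contain remote or carefully placed points that dominate any inconvenient sum, and much of our effort goes into ruling these out.

Section \ref{s2} sets out the assumptions. Section \ref{s3} states the results and proves them for transitive rules and for three criteria. Section \ref{s4} discusses what remains open, and the appendix treats the other quotas.

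\section{Notation and assumptions}\label{s2}

Inequalities between vectors, strict or not, are meant to hold in every coordinate, and $\|\cdot\|$ is the maximum norm. We say that $x$ \emph{beats} $y$ in coordinate $i$ if $x_i>y_i$.

A \emph{rule} is a nonempty family of subsets of $\{1,\dots,q\}$, called \emph{decisive}. Supersets of decisive sets are decisive, and any two decisive sets intersect. We write $xPy$ if the coordinates in which $x$ beats $y$ form a decisive set, and $xRy$ if $x=y$ or $xPy$. In the labelling of Mifrani (2024), every rule has the following properties:
\begin{itemize}
\item[(P2)] $R$ is antisymmetric;
\item[(P3)] $xRy$ implies $(x+z)R(y+z)$;
\item[(P4$'$), (P5$'$)] for integers $n\ge1$, $(nb)R0$ implies $bR0$, and $0R(nb)$ implies $0Rb$.
\end{itemize}
Transitivity, which is (P1) there, may fail. A criterion has a \emph{veto} if it belongs to every decisive set. Thus no criterion has a veto exactly when all sets of $q-1$ criteria are decisive. For $i=1,\dots,q$, let $\gamma^i$ be the vector whose $j$th coordinate is $-((j-i)\bmod q)$. Its coordinates lie between $1-q$ and $0$, and the $i$th is $0$. With indices read modulo $q$, $\gamma^{i+1}$ beats $\gamma^i$ in every coordinate except the $i$th. In the absence of a veto, these vectors form a Condorcet cycle.

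Throughout, $B$ is finite and contains $0$. A nonempty finite set $A\subseteq\RR^q$ \emph{absorbs} $B$ if it is stable and satisfies (\ref{E}). This amounts to two requirements: no point of $A+B$ dominates a point of $A$, and every point of $A+B$ outside $A$ is dominated in $A+B$. By (P3), if $b$ is dominated in $B$, then every $a+b$ is dominated in $A+B$.

We rely on two undecidable problems. The first concerns machines with two counters, which hold nonnegative integers. A \emph{program} is a finite directed graph with no arc from a vertex to itself. It has a vertex $\alpha$ without incoming arcs and a vertex $\omega$ without outgoing arcs. Every other vertex carries one of the operations $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$, for $i=1,2$. The first adds one to counter $i$. The second requires that counter to be positive and subtracts one. The third requires it to be zero. We assume, at no cost, that $\alpha$ is followed only by $\mathrm{zero}_1$ and then $\mathrm{zero}_2$. The program \emph{halts} if some walk from $\alpha$ to $\omega$ can be executed with both counters initially zero. \emph{It is undecidable whether a program halts} (Minsky, 1967).

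The second problem concerns Wang tiles, which are unit squares with coloured sides that may not be rotated. A \emph{loop} is a cycle of at least four distinct cells of $\ZZ^2$, each adjacent to the next, with a tile on each cell, such that consecutive tiles agree on their common side. \emph{It is undecidable whether a finite set of tiles admits a loop} (Kari, 2003; see also Aubrun and Bitar, 2023).

\section{Conditions for the decidability of equality (\ref{E})}\label{s3}

Table \ref{tab} lists the four results that make up the Main Theorem.

\begin{table}[ht]
\centering
\begin{tabular}{|c|p{8cm}|c|}
\hline
\textbf{Theorem} & \textbf{Rule} & \textbf{Is absorbability decidable?}\\ \hline
\ref{t1} & Transitive & Yes\\ \hline
\ref{t2} & $2$ out of $3$ & No\\ \hline
\ref{t3} & $3$ out of $4$, or $3$ out of $5$ & No\\ \hline
\ref{t4} & No veto, and some minimal decisive set has at least four criteria & No\\ \hline
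\end{tabular}
\caption{The cases of the classification.}\label{tab}
\end{table}

We start with the transitive case. The proof is the cycle argument of Mifrani (2024).

\begin{theorem}\label{t1}
Under a transitive rule, $B$ is absorbable if and only if $0Rb$ for all $b\in B$.
\end{theorem}

\begin{proof}
If the condition holds, $\{0\}$ absorbs $B$. Conversely, let $A$ absorb $B$ and fix $b\in B$. By finiteness and transitivity, every point of $A+B$ is efficient or is dominated by an efficient point. So there is a map $f:A\to A$ with $f(a)R(a+b)$ for all $a$. If $a$ lies on a cycle of $f$ of length $n$, then $aR(a+nb)$. Hence $0Rb$, by (P3) and (P5$'$).
\end{proof}

\begin{example}
Under the $2$-out-of-$3$ rule, take $A=\{(0,0,0),(2,-1,0)\}$ and $B=\{0,b\}$, where $b=(1,0,-1)$ is incomparable with $0$. The new points of $A+B$ are $(1,0,-1)$ and $(3,-1,-1)$. They are dominated by $(2,-1,0)$ and $(0,0,0)$ respectively, and no point of $A+B$ dominates a point of $A$. Thus $A$ absorbs $B$. Transitivity therefore cannot be deleted from Theorem 9 of Mifrani (2024).
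\end{example}

The next three theorems show how far this phenomenon goes. We prove the first in this section and the other two in the appendix.

\begin{theorem}\label{t2}
Under the $2$-out-of-$3$ rule, it is undecidable whether a finite set $B\subseteq\ZZ^3$ is absorbable.
\end{theorem}

\begin{theorem}\label{t3}
The same is true in $\ZZ^4$ under the $3$-out-of-$4$ rule, and in $\ZZ^5$ under the $3$-out-of-$5$ rule.
\end{theorem}

\begin{theorem}\label{t4}
The same is true in $\ZZ^q$ under every rule in which no criterion has a veto and some minimal decisive set contains at least four criteria.
\end{theorem}

Theorems \ref{t2} and \ref{t3} rest on a problem in the plane. For real $x$ write $\ad{x}=(x,-x)$, and call the set of these points the \emph{antidiagonal}. A \emph{planar system} consists of a positive integer $L$ and two sets $C,T\subseteq\ZZ^2\cap[-L,L]^2$ such that:
\begin{itemize}
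\item $T$ lies on the antidiagonal, $T=-T$, and $T$ contains $0$ and some other point;
\item every $c\in C$ has a positive coordinate, and some $c\in C$ has $c_1=-L$.
\end{itemize}
Put $F=\{d\in\RR^2: d>c\text{ for some }c\in C\}$, and say that $z$ \emph{blocks} $y$ if $z-y\in F$. A \emph{solution} is a nonempty finite set $A\subseteq\RR^2$ such that
\begin{itemize}
\item[(S1)] no point of $A$ blocks a point of $A$;
\item[(S2)] for all $a\in A$ and $p\in T$, the point $y=a+p$ is in $A$ or is blocked by a point of $A$.
\end{itemize}
With four or five criteria, (S2) will be available only for some pairs. Call $(a,p)$ \emph{enclosed} if
\begin{enumerate}[(i)]
\item some $h\in A$ has $\|h-a\|\le L$ and $h_2\le y_2$; and
\item either some $h'\in A$ has $\|h'-a\|\le L$ and $h'_1\le y_1$, or $y_1$ is smaller than the first coordinate of every point of $A$.
\end{enumerate}
A \emph{weak solution} is a nonempty finite set that satisfies (S1), and satisfies (S2) for enclosed pairs.

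\begin{proposition}\label{p1}
From a program one can compute a planar system with the following properties. If the program halts, the system has a solution on the antidiagonal. If the system has a weak solution, the program halts.
\end{proposition}

Before proving this, we show how three criteria reproduce a planar system.

\begin{proof}[Proof of Theorem \ref{t2}]
Take the system of Proposition \ref{p1} and let
\[
B=\{(p,0):p\in T\}\cup\{(-c,-1):c\in C\}.
\]
Note that $(z-c,-1)$ dominates $(y,0)$ exactly when $z-y>c$.

Suppose $A$ is a solution on the antidiagonal. No point $(a+p,0)$ dominates a point of $A\times\{0\}$, and by (S1) no point $(a-c,-1)$ does. By (S2), each $(a+p,0)$ lies in $A\times\{0\}$ or is dominated. Each $(a-c,-1)$ is dominated by $(a,0)$, since $c$ has a positive coordinate. So $A\times\{0\}$ absorbs $B$.

Conversely, suppose some set absorbs $B$, and that two of its points satisfy $z_3>a_3$. Choose $p\in T$ with $p_1>0$. Neither $z+(p,0)$ nor $z-(p,0)$ dominates $a$, so $z_1<a_1$ and $z_2<a_2$. But then $a$ dominates $z$. The third coordinate is therefore constant, and after a translation the set has the form $A\times\{0\}$. Condition (S1) is immediate.

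If (S2) fails, choose $y=a+p$ that violates it and has $y_1+y_2$ as large as possible. Since $(y,0)$ is dominated and $y$ is not blocked, some $y'\in A+T$ has $y'>y$. Any point that blocks $y'$ blocks $y$, so $y'\in A$ by the choice of $y$. Then $(y'-p,0)$ belongs to the sum set and dominates $(a,0)$, which is impossible. Thus $A$ is a solution, and $B$ is absorbable exactly when the program halts.
\end{proof}

We prove Proposition \ref{p1} in two stages. The first describes a computation by an array of finite subsets of $\RR^2$. The second lays the entries of the array side by side along the antidiagonal.

The entries are indexed by an integer, the \emph{time}, and by a \emph{sort}. The sorts are:
\begin{itemize}
\item four \emph{anchors} $f_1,f_2,f_3,f_4$, which will fix positions in the plane;
\item the vertices of the program, which we call \emph{tokens};
\item for each counter, four \emph{registers} $X,Y,U,V$, two further sorts $Z,M$, and a \emph{wire} $[Q,Q']$ for each ordered pair of its registers.
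\end{itemize}
We attach the number of the counter as a subscript when necessary. The sets $X$ and $Y$ will be interlaced scales, $U$ will point to the value of the counter, and $V$ to the value below it. A wire $[Q,Q']$ will equate $Q$ at one time with $Q'$ at the next. Among the wires of counter $i$, a token \emph{uses}
\[
[X,Y],[Y,X],[U,V]\ \text{ if it carries }\mathrm{inc}_i,\qquad
[X,Y],[Y,X],[V,U]\ \text{ if it carries }\mathrm{dec}_i,
\]
and $[X,X],[Y,Y],[U,U]$ if it carries any other operation. The tokens $\alpha$ and $\omega$ use no wires. Four kinds of relation hold between sorts.

\emph{Links.} For each counter, the links are the triples
\[
(X,Z,0),\quad (X,M,0),\quad (V,M,0),\quad (Q,[Q,Q'],0),\quad ([Q,Q'],Q',1),
\]
together with the reverse $(t,s,-m)$ of each such triple $(s,t,m)$.

\emph{Exclusions.} A token excludes every other token and every wire that it does not use. The sort $Z_i$ excludes every token carrying $\mathrm{zero}_i$.

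\emph{Screens.} For each counter, $U$ screens $Z$ and $M$ in coordinate 1, $V$ screens $M$ in coordinate 1, and $Z$ screens $M$ in coordinate 2.

\emph{Requests.} Every sort $s$ makes four requests. Each is a set of \emph{options} $(t,m)$ with $t\ne s$.
\begin{enumerate}
\item The only option is $(f_1,0)$, or $(f_2,0)$ if $s=f_1$.
\item The only option is $(f_3,0)$, or $(f_4,0)$ if $s=f_3$.
\item For $f_1$ the options are $(\alpha,0)$ and $(f_2,-1)$. For a token other than $\omega$ they are the pairs $(t,1)$ with $t$ a successor of that token. Other sorts repeat request 1.
\item The only option is $(Z_i,0)$ for a token carrying $\mathrm{dec}_i$, $(Z_i,1)$ for a token carrying $\mathrm{inc}_i$, and $(M_i,0)$ for $Z_i$. Other sorts repeat request 1.
\end{enumerate}

An \emph{array} of length $N$ assigns a finite set $s(n)\subseteq\RR^2$ to each sort $s$ and time $n$. The set is empty unless $0\le n\le N$, and some $s(0)$ is nonempty. A vector $u$ is \emph{barred} from $(n,s)$ if there are a sort $t$ and a vector $v\in t(n)$ such that either $t$ excludes $s$, or $t$ screens $s$ in coordinate $j$ and $v_j>u_j$. The array is \emph{valid} if
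\begin{itemize}
\item[(V1)] no element of $s(n)$ is barred from $(n,s)$;
\item[(V2)] whenever $(s,t,m)$ is a link, $u\in s(n)$ and $0\le n+m\le N$, the vector $u$ is in $t(n+m)$ or is barred from $(n+m,t)$;
\item[(V3)] whenever $s(n)\neq\emptyset$, each request of $s$ has an option $(t,m)$ with $t(n+m)\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{l1}
The program halts if and only if a valid array exists. In that case there is one with three further properties: all its vectors have the form $\ad{x}$ with $|x|\le1$; every anchor has the entry $\{0\}$ at times $0,\dots,N$; and no link leads from a nonempty entry to a time outside this range.
\end{lemma}

\begin{proof}
Let $\alpha=\pi_0,\pi_1,\dots,\pi_N=\omega$ be an executable walk, and let $K\ge1$ bound the counter values along it. Give $\pi_n$ and the anchors the entry $\{0\}$ at time $n$. Write $u^m=\ad{-m/K}$ for $m=0,\dots,K$. If $1\le n\le N$ and a counter has value $c$ just before $\pi_n$, put
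\[
X(n)=\{u^m:m-c\text{ odd}\},\qquad Y(n)=\{u^m:m-c\text{ even}\},\qquad U(n)=\{u^c\},
\]
and $Z(n)=\{u^m\in X(n):m<c\}$. If $c\ge1$, put $M(n)=V(n)=\{u^{c-1}\}$. For each wire $[Q,Q']$ used by $\pi_n$ we have $Q(n)=Q'(n+1)$, and we give the wire this entry at time $n$. All other entries are empty.

Here $Z(n)$ is empty exactly when $c=0$, and (V1) and (V3) are immediate. For (V2), an element of $X(n)\setminus Z(n)$ is barred from $(n,Z)$ and $(n,M)$ by $u^c$. An element of $Z(n)\setminus M(n)$ is barred from $(n,M)$ by $u^{c-1}$. Every vector is barred from a wire that is not in use. In the remaining cases the vector belongs to the linked entry.

Conversely, take a valid array. Request 1 shows that $f_1(0)\ne\emptyset$, and then request 3 shows that $\alpha(0)\ne\emptyset$. Repeated use of request 3 gives a walk $\alpha=\pi_0,\pi_1,\dots$ with $\pi_n(n)\ne\emptyset$, which must reach $\omega$ by time $N$. By (V1), $\pi_n$ is the only token present at time $n$. So nothing is barred from a wire $[Q,Q']$ that it uses. Nothing is ever barred from a register. Hence (V2) gives $Q(n)=Q'(n+1)$ for each such wire.

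The entries need not resemble those constructed above, so we must say what number they represent. Consider triples $\sigma=(X,Y,\xi)$, where $X,Y\subseteq\RR^2$ are finite and $\xi\in\RR\cup\{-\infty\}$. Suppose $\{u\in X:u_1\ge\xi\}$ is nonempty. Let $u^*$ be its element with the largest second coordinate, ties being broken in favour of the largest first coordinate, and put
\[
\Phi(\sigma)=(Y,X,u^*_1).
\]
Otherwise $\Phi(\sigma)$ is undefined. The \emph{value} of $\sigma$ is the number of times, possibly infinite, that $\Phi$ can be applied starting from $\sigma$.

Fix a counter. Let $\xi(n)$ and $\eta(n)$ be the largest first coordinates in $U(n)$ and $V(n)$, with $\max\emptyset=-\infty$, and let $\sigma(n)=(X(n),Y(n),\xi(n))$. By (V1) and (V2), $Z(n)$ and $M(n)$ consist of those elements of $X(n)$ that are not barred from them, and $M(n)\subseteq V(n)$. In particular
\[
Z(n)=\{u\in X(n):u_1\ge\xi(n)\},
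\]
which is empty exactly when $\sigma(n)$ has value zero. If it is nonempty, request 4 supplies some $u\in M(n)$. This vector lies in $Z(n)$, has the largest second coordinate there, and satisfies $u_1\ge\eta(n)$. The same is then true of $u^*$, so $u^*\in M(n)\subseteq V(n)$. It follows that $u^*_1=\eta(n)$, that is,
\[
\Phi(\sigma(n))=(Y(n),X(n),\eta(n)).
\]

If $\pi_n$ decrements this counter, then $Z(n)\ne\emptyset$ and the wires give $\sigma(n+1)=\Phi(\sigma(n))$. If it increments the counter, then $Z(n+1)\ne\emptyset$ and $\sigma(n)=\Phi(\sigma(n+1))$. Any other operation leaves $\sigma$ unchanged, and a zero test of this counter forces $Z(n)=\emptyset$. The values therefore behave as the counters should. The two opening tests show that both start at zero, so the walk is executable.
\end{proof}

We now define the planar system. Assign to the sorts distinct powers $g_s\ge100^2$ of $100$, with the anchors receiving the four largest. Put $\tau=100\max_sg_s$ and $L=21\tau/2$. A relation $m\tau+\sum_sc_sg_s+100c=0$ with integer coefficients and $|c_s|,|c|<100$ forces all the coefficients to vanish. We use this fact freely. Let
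\begin{align*}
\Delta&=\{m\tau+g_t-g_s: |m|\le10,\ s,t\text{ sorts}\},\\
\Delta_l&=\{m\tau+g_t-g_s:(t,m)\text{ is an option in request $l$ of }s\}\qquad(l=1,\dots,4),\\
\Gamma&=\bigl(\Delta\setminus\{g_t-g_s:t\text{ excludes }s\}\bigr)\cup\{\delta+100l:1\le l\le4,\ \delta\in\Delta\setminus\Delta_l\}.
\end{align*}
Put $w_s=0$ for anchors and $w_s=1$ for other sorts. Each $\delta\in\Gamma$ has a \emph{margin} $\mu(\delta)\in\ZZ^2$. If $\delta=m\tau+g_t-g_s$ with $s\ne t$, both coordinates of $\mu(\delta)$ equal $w_s+w_t$, except that coordinate $j$ is $0$ when $m=0$ and $t$ screens $s$ in coordinate $j$. All other margins are $(2,2)$. With $W=\{d:d>(-L,-L)\}$, define
\begin{align*}
F&=W\setminus\bigcup_{\delta\in\Gamma}\{d:d\le\ad{\delta}+\mu(\delta)\},\\
T&=\{0\}\cup\{\pm\ad{100l}:1\le l\le4\}\cup\{\ad{m\tau+g_t-g_s}:(s,t,m)\text{ is a link}\}.
\end{align*}

A point $d\in W$ lies in $F$ when it beats each $\ad\delta+\mu(\delta)$ in at least one coordinate. Listing the possible choices of coordinates writes $F$ as a finite union of sets $\{d>c\}$, with $c\in\ZZ^2$ and $\|c\|\le L$. These points $c$ form $C$. Choosing the second coordinate every time gives one with $c_1=-L$. Since $(2,2)\notin F$, each has a positive coordinate. So $(L,C,T)$ is a planar system.

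The \emph{slot} $(n,s)$ is the set of points $\ad{n\tau+g_s}+u$ with $\|u\|\le w_s$, and $u$ is the \emph{offset} of such a point. Two facts describe $F$.
\begin{itemize}
\item[(F1)] Let $\nu$ be a multiple of $100$ with $|\nu|<L-2$, and let $\|e\|\le2$. Then $\ad\nu+e\in F$ if and only if $\nu\notin\Gamma$ or $e\not\le\mu(\nu)$.
\item[(F2)] A point of slot $(n',t)$ with offset $v$ blocks a point of slot $(n,s)$ with offset $u$ if and only if $n'=n$ and either $t$ excludes $s$, or $t$ screens $s$ in some coordinate $j$ with $v_j>u_j$.
\end{itemize}
The first holds because $\ad\nu+e\le\ad\delta+\mu(\delta)$ forces $|\nu-\delta|\le4$, and hence $\nu=\delta$. The second follows from the first when $|n'-n|\le10$. For other times the difference of the two points is outside $W$.

The next three lemmata show that a weak solution must respect the slots. In them $A$ is a weak solution, and $a^*$ is a point of $A$ with the least first coordinate. Call $z,a\in A$ \emph{near} if $z-a\in W$.

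\begin{lemma}\label{l2}
If $z$ and $a$ are near, there is a number $\delta=\delta(z,a)\in\Delta$ with $\pm\delta\in\Gamma$ and
\[
-\mu(-\delta)\le z-a-\ad\delta\le\mu(\delta).
\]
Nearness is symmetric, and it holds if and only if $|z_1-a_1|<L$. In that case $z_1-a_1$ is within $\tau/50$ of $m\tau$ for some integer $m$ with $|m|\le10$.
\end{lemma}

\begin{proof}
By (S1), $z-a\le\ad\delta+\mu(\delta)$ for some $\delta\in\Gamma$. As $|\delta|+2<L$, this gives $a-z\in W$. Hence $a-z\le\ad{\delta'}+\mu(\delta')$ for some $\delta'\in\Gamma$. Adding the inequalities gives $|\delta+\delta'|\le4$, so $\delta'=-\delta$. The coefficient of $100$ in an element of $\Gamma$ is nonnegative, so in $\delta$ it is zero, and $\delta\in\Delta$. Finally, if $|z_1-a_1|<L$, then one of $z-a$ and $a-z$ has a nonnegative second coordinate and lies in $W$.
\end{proof}

\begin{lemma}\label{l3}
Let $a\in A$. Suppose that $a_1-a^*_1<L$, or that some $h\in A$ has $400\le a_1-h_1<L$. Then for each $l$ there is a point $z\in A$ near $a$ with $\delta(z,a)\in\Delta_l$.
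\end{lemma}

\begin{proof}
Let $y=a-\ad{100l}$. The pair $(a,-\ad{100l})$ is enclosed: $a$ itself serves in (i), and (ii) holds by way of $a^*$ or $h$. Since $-100l\notin\Gamma$, the point $y$ blocks $a$, so $y\notin A$. Some $z\in A$ therefore blocks $y$. In particular $z_2>a_2-L$ and $z_1>a_1-L-400$.

Suppose $z_1\le a_1-L$. Under the first hypothesis this contradicts the choice of $a^*$. Under the second, $z$ is near $h$ and $h$ is near $a$, so $z_1-a_1$ is within $\tau/25$ of a multiple of $\tau$. Yet it is within $400$ of $-21\tau/2$, which is a contradiction.

So $z$ is near $a$, and $z-y=\ad{\delta(z,a)+100l}+e$ with $\|e\|\le2$. This lies in $F$, and (F1) gives $\delta(z,a)\in\Delta_l$.
\end{proof}

Call a time $n$ \emph{marked} if $A$ meets three slots of that time, at least two of which belong to anchors.

\begin{lemma}\label{l4}
If $n$ is marked, every $z\in A$ that is near a point of $A$ in a slot of time $n$ lies in a slot.
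\end{lemma}

\begin{proof}
Points in slots of the same time have first coordinates within $\tau/50$ of each other. By Lemma \ref{l2}, $z$ is therefore near all three points that mark $n$. Let their sorts be $s_1,s_2,s_3$. There is then a multiple $\nu$ of $100$ with $\|z-\ad\nu\|\le3$ and $\nu-n\tau-g_{s_i}\in\Delta$ for each $i$. Write
\[
\nu=n'\tau+g_{s_1}+g_t-g_s.
\]
Choose $i$ with $s_i\notin\{s_1,t\}$. If $s\notin\{s_1,t\}$, nothing cancels in $g_{s_1}+g_t-g_s-g_{s_i}$, contrary to $\nu-n\tau-g_{s_i}\in\Delta$. Hence $\nu=n'\tau+g_{t'}$ for some sort $t'$. One of the two anchors has a sort different from $t'$. Applying Lemma \ref{l2} to $z$ and this anchor gives $\|z-\ad\nu\|\le w_{t'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Suppose the program halts. Take the array of Lemma \ref{l1}, and let $A$ consist of the points $\ad{n\tau+g_s}+u$ with $u\in s(n)$. This set lies on the antidiagonal, and (S1) follows from (V1) and (F2). To check (S2), let $a\in A$ lie in slot $(n,s)$, and let $y=a+p$ with $p\in T\setminus\{0\}$.
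\begin{itemize}
\item If $p=\ad{100l}$, then $a$ blocks $y$.
\item If $p=-\ad{100l}$, then (V3) gives $z\in A$ with $z-a$ within $2$ of $\ad\delta$ for some $\delta\in\Delta_l$. By (F1), $z$ blocks $y$.
\item If $p$ comes from a link $(s,t,m)$, then (V2) and (F2) apply.
\item If $p$ comes from a link $(s',t,m)$ with $s'\ne s$, choose an anchor $f\ne s$. Nothing cancels in $g_f+g_{s'}-g_s-g_t$. By (F1), the point of slot $(n,f)$ blocks $y$.
\end{itemize}
So $A$ is a solution.

Now let $A$ be a weak solution. We shall read a valid array from it. Lemma \ref{l3}, applied to $a^*$ with $l=1,2$, gives points $z^l\in A$ with $\delta(z^l,a^*)=g_{t_l}-g_{s_l}$. Here $t_1\in\{f_1,f_2\}$, $t_2\in\{f_3,f_4\}$ and $s_l\ne t_l$. The two points are near, so
\[
g_{t_1}+g_{s_2}-g_{s_1}-g_{t_2}\in\Delta,
\]
which forces $s_1=s_2$. Translate $A$ so that $z^1=\ad{g_{t_1}}$. By Lemma \ref{l2}, $z^2=\ad{g_{t_2}}$ and $a^*$ lies in slot $(0,s_1)$. Thus time $0$ is marked. Let $N$ be the largest integer such that $0,\dots,N$ are all marked.

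Let $a\in A$ lie in a slot $(n,s)$ with $0\le n\le N+1$. Lemma \ref{l3} applies to $a$, by way of $a^*$ if $n=0$ and of a point at time $n-1$ otherwise. For each $l$ it gives $z\in A$ with $\delta(z,a)=m\tau+g_t-g_{s'}$, where $(t,m)$ is an option in request $l$ of some sort $s'$. This point is near the points at time $\min(n,N)$, so it lies in a slot by Lemma \ref{l4}. As $t\ne s'$, comparing coefficients shows that $s'=s$ and that the slot is $(n+m,t)$. In other words, $A$ meets every request of $s$ at time $n$.

If $n=N+1$, requests 1 and 2 would mark time $N+1$. So $A$ meets no slot of that time. By the choice of $a^*$, it meets no slot of time $-1$. For $0\le n\le N$, let $s(n)$ be the set of offsets of the points of $A$ in slot $(n,s)$. We have just proved (V3), and (V1) follows from (S1) and (F2).

For (V2), let $a\in A$ lie in slot $(n,s)$, and let $p$ come from a link $(s,t,m)$, where both $n$ and $n'=n+m$ lie between $0$ and $N$. Then $y=a+p$ lies in slot $(n',t)$ and has the offset of $a$. An anchor point $h\in A$ at time $n'$ has $h_2\le y_2$, because anchors have the largest numbers $g_s$. Let $h'$ be a point of $A$ at time $n'-1$ if $n'\ge1$, and let $h'=a^*$ if $n'=0$. These points show that $(a,p)$ is enclosed. So $y\in A$, or some $z\in A$ blocks $y$.

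In the latter case $z>y-(L,L)$. If $z_1>y_1$, then $z-h\in W$. If $z_1\le y_1$, then $|z_1-h'_1|<L$; when $n'=0$ this uses $z_1\ge a^*_1$. Either way, Lemma \ref{l4} places $z$ in a slot. By (F2), the offset of $y$ is then barred from $(n',t)$. This proves (V2), and the program halts by Lemma \ref{l1}.
\end{proof}

\begin{remark}
Theorem \ref{t2} survives the other common treatment of ties, under which $xPy$ means that $x$ beats $y$ in more coordinates than $y$ beats $x$. The only change to its proof is that $y'>y$ becomes $y'\ge y$ with $y'\ne y$.
\end{remark}

\begin{remark}\label{rinf}
The finiteness of $A$ is essential to the reduction. Whatever the program, the infinite set $\{\ad{nL}:n\in\ZZ\}$ satisfies (S1) and (S2). Indeed, if $p=\ad x\in T$ with $x\ne0$, then $a+p$ is blocked by $a+\ad L$ or $a-\ad L$, according to the sign of $x$.
\end{remark}

\begin{proof}[Proof of the Main Theorem]
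If $k=q$, the rule is transitive and Theorem \ref{t1} applies. Otherwise no criterion has a veto, and $k\ge2$. If $k=2$ then $q=3$, and if $k=3$ then $q\in\{4,5\}$. Theorems \ref{t2}, \ref{t3} and \ref{t4} thus cover every case.
\end{proof}

\begin{corollary}\label{cor}
Fix a rule covered by Theorem \ref{t2}, \ref{t3} or \ref{t4}. No computable function of $B$ bounds the size of the smallest set that absorbs $B$, over all absorbable $B$. Moreover, the sets $B$ that are not absorbable cannot be listed by an algorithm.
\end{corollary}

\begin{proof}
For given $n$ and $B$, the statement that $n$ points absorb $B$ is a Boolean combination of linear inequalities with integer coefficients. Its satisfiability is decidable. A computable bound on $n$ would therefore decide absorbability. The same observation shows that the absorbable sets can be listed, so their complement cannot.
\end{proof}

\section{Summary and discussion}\label{s4}

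We asked which finite sets can be added to some finite stable set without changing its efficient points. Among quota rules, the question has an algorithmic answer precisely when the rule is transitive, and then the answer can be read off from $B$. For the other quotas, Corollary \ref{cor} limits what further work can achieve. Any effectively generated list of checkable conditions, each implying that $B$ is not absorbable, must miss infinitely many such sets. Transitivity is thus needed both for Theorem 9 of Mifrani (2024) to hold and, among these rules, for a complete theory of that kind to exist.

Three questions remain. The first concerns rules other than quotas. Theorem \ref{t4} covers weighted rules as well, but it leaves out intransitive rules with a veto, and rules whose minimal decisive sets all have at most three members. The second concerns infinite stable sets, on which our reduction is silent (Remark \ref{rinf}). The third concerns integer alternatives. The absorbing sets in Theorem \ref{t4} can be taken in $\ZZ^q$, whereas those in Theorems \ref{t2} and \ref{t3} use denominators as large as the counters. We have not settled whether the problem for three criteria becomes decidable when $A$ must lie in $\ZZ^3$.

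\section{Appendix: Proofs of Theorems \ref{t3} and \ref{t4}}

With more than three criteria, a stable set may contain distant points that are incomparable without any ties. Such points could dominate sums that ought to be efficient. In both proofs we add elements to $B$ that restrict them, and we use the Condorcet cycle $\gamma^1,\dots,\gamma^q$ to make the added elements dominated in $B$.

\subsection{Proof of Theorem \ref{t3}}

Let $q\in\{4,5\}$, and take the planar system of Proposition \ref{p1}. Call coordinates $3,\dots,q$ \emph{auxiliary}, and write $\bar x=(x_1,x_2)$. For auxiliary $l$, let $\theta^l\in\ZZ^{q-2}$ have the entry $q$ in coordinate $l$ and $-1$ in the other auxiliary coordinates. Put $H=10L+q$. The set $B$ consists of
\begin{itemize}
\item the \emph{shifts} $(p,0)$, for $p\in T$;
\item the \emph{tests} $(-c,\theta^l)$, for $c\in C$ and auxiliary $l$;
\item the \emph{guards} $(H,H,0,\dots,0)+\gamma^i$, for $i=1,\dots,q$.
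\end{itemize}

Suppose $A$ is a solution of the planar system. Shifts and guards have no positive auxiliary coordinate, so they produce no point that dominates a point $(y,0)$. The point $(z-c,\theta^l)$ dominates $(y,0)$ exactly when $z-y>c$. Each guard is dominated by the next. A test $(-c,\theta^l)$ is dominated by the guard with index $i$, for any auxiliary $i\ne l$. Conditions (S1) and (S2) now show that $A\times\{0\}$ absorbs $B$.

Conversely, let $A'$ absorb $B$. We first note that
\begin{equation}\label{guard}
\text{points $z,z'\in A'$ with $\|\bar z-\bar z'\|\le10L$ have the same auxiliary coordinates.}
\end{equation}
For if $z_l>z'_l$, then $z$ plus the guard with index $l$ beats $z'$ in coordinates $1$, $2$ and $l$.

Translate $A'$ so that some point with the least first coordinate has all its auxiliary coordinates zero. Let $A=\{a:(a,0)\in A'\}$. The tests give (S1). We show that $A$ is a weak solution, which will complete the proof by Proposition \ref{p1}.

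Let $(a,p)$ be enclosed, and suppose $y=a+p\notin A$. Some $x=z+b$, with $z\in A'$ and $b\in B$, dominates $(y,0)$. Let $\kappa$ be the number of positive auxiliary coordinates of $x$. Then $\kappa\ge1$, and $\kappa\le2$ because $x$ does not dominate $(a,0)$. We claim that
\begin{equation}\label{claim}
\kappa=1,\qquad b\text{ is not a guard},\qquad\|\bar z-a\|\le2L.
\end{equation}

\emph{Case 1: both points $h$ and $h'$ in the definition of an enclosed pair exist.} If $\kappa=2$, then $x$ beats $y$ in coordinate 1 or 2, and so it dominates $(h',0)$ or $(h,0)$. Hence $\kappa=1$ and $\bar x>y$. Since $x$ dominates neither of those points, $x_1\le h_1$ and $x_2\le h'_2$. Thus $\|\bar x-a\|\le L$.

Suppose $b$ is a guard. Then $\bar z<a-(9L,9L)$. Some auxiliary $l$ has $x_l\le0$, and so $z_l\le q-1$. For any $c\in C$, the point $(a-c,\theta^l)$ then dominates $z$, which is impossible. So $b$ is a shift or a test, $\|\bar b\|\le L$, and (\ref{claim}) follows.

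\emph{Case 2: $y_1$ is smaller than the first coordinate of every point of $A$, and hence of $A'$.} Then $p_1<0<p_2$ and $z_1>y_1\ge a_1-L$. As $x$ dominates $(y,0)$ but not $(a,0)$, we have $x_1\le a_1$. So $b_1<L$, and $b$ is not a guard.

If $b$ is a shift, let $b'=(-p,0)$. If $b=(-c,\theta^l)$, let $b'=(-c',\theta^l)$, where $c'\in C$ has $c'_1=-L$. In either case $z+b'$ has the auxiliary coordinates of $x$ and beats $a$ in coordinate 1. It does not dominate $(a,0)$, so $\kappa=1$ and $z_2+b'_2\le a_2$. Now $\kappa=1$ gives $\bar x>y$. Together these inequalities yield $\|\bar z-a\|\le L$, and (\ref{claim}) holds again.

By (\ref{guard}) and (\ref{claim}), the auxiliary coordinates of $z$ vanish, so $\bar z\in A$. Since $\kappa=1$, the element $b$ is a test $(-c,\theta^l)$ and $\bar z-c>y$. Thus $\bar z$ blocks $y$. \qed

\subsection{Encoding a loop}

For Theorem \ref{t4} there is room to lay out a two-dimensional grid. Let $r\ge3$, let $C,S\subseteq\ZZ^r$ be finite, and put $F=\{d\in\RR^r:d>c\text{ for some }c\in C\}$. A \emph{circuit} is a periodic sequence $(a^n)_{n\in\ZZ}$ in $\RR^r$ such that no difference of two terms lies in $F$, and for each $n$ some $v\in S$ has $a^{n+1}-a^n>v$.

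\begin{proposition}\label{p2}
From a finite set of Wang tiles one can compute $C$ and $S$, with $F$ containing every $d>0$, such that the following hold. If the tiles admit a loop, there is a circuit of integer vectors with coordinate sum zero. If there is a circuit, the tiles admit a loop.
\end{proposition}

\begin{proof}
A \emph{sort} now consists of a tile, an entry side, a different exit side, and a residue in $(\ZZ/3\ZZ)^2$. Let $\varepsilon(s)\in\ZZ^2$ be the unit vector pointing through the exit side of $s$. Write $s\to t$ if the entry side of $t$ faces the exit side of $s$, the colours of these sides agree, and the residue of $t$ is that of $s$ plus $\varepsilon(s)$. The residues rule out $s\to s$ and $s\to t\to s$.

Give the sorts distinct powers $g_s$ of $100$, and let $\tau=100\max_sg_s$. For $m\in\ZZ^2$ put
\[
\lambda(m,s)=(\tau m_1+g_s,\ \tau m_2,\ -\tau m_1-\tau m_2-g_s,\ 0,\dots,0)\in\ZZ^r.
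\]
Let $\Delta$ consist of the vectors $\lambda(m,t)-\lambda(0,s)$, other than those with $m=0$ and $s\ne t$. All have coordinate sum zero. Let $W$ be the set of vectors whose coordinates all exceed $-10\tau$, and put
\[
F=W\setminus\bigcup_{\delta\in\Delta}\{d:d\le\delta\}.
\]
Only the finitely many $\delta\in\Delta\cap W$ matter here, so $F$ has the required form. It contains every $d>0$. A vector in $W$ with coordinate sum zero avoids $F$ exactly when it belongs to $\Delta$. Call $\lambda(\varepsilon(s),t)-\lambda(0,s)$ a \emph{step} when $s\to t$, and let $S$ consist of the steps minus $(1,\dots,1)$.

Given a loop, orient it and record at each cell $m$ the sort $s$ made of its tile, its entry and exit sides, and $m\bmod3$. The vectors $\lambda(m,s)$, repeated periodically, form a circuit.

Conversely, take a circuit, and let $d=a^{n+1}-a^n$. Then $d>\delta_n-(1,\dots,1)$ for some step $\delta_n$. As $d\in W\setminus F$, we have $d\le\delta$ for some $\delta\in\Delta$. Integrality gives $\delta\ge\delta_n$, and the coordinate sums give $\delta=\delta_n$. Now $-d\in W\setminus F$ and $-d\ge-\delta_n$, so the same reasoning gives $d=\delta_n$. It follows that every sum of two or three consecutive steps lies in $\Delta$.

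Let $\delta_n$ come from $s_n\to t_n$. Since $\delta_n+\delta_{n+1}\in\Delta$, either $t_n=s_{n+1}$ or $t_{n+1}=s_n$. Call the pair $(n,n+1)$ \emph{forward} in the first case and \emph{backward} in the second. If $(n-1,n)$ is forward and $(n,n+1)$ is backward, the sum of the three steps involves
\[
g_{s_n}+g_{t_n}-g_{s_{n-1}}-g_{s_{n+1}}.
\]
Nothing cancels here, because $s_{n\pm1}\to s_n\to t_n$. In the opposite order the sum involves $g_{t_{n-1}}+g_{t_{n+1}}-g_{s_n}-g_{t_n}$, and nothing cancels because $s_n\to t_n\to t_{n\pm1}$. Both are impossible. So all pairs are forward or all are backward. Replacing $a^n$ by $-a^{-n}$ if necessary, we may assume that all are forward.

After a translation, $a^n=\lambda(m^n,s_n)$, where $s_n\to s_{n+1}$ and $m^{n+1}=m^n+\varepsilon(s_n)$. If $m^n=m^{n'}$, then $s_n=s_{n'}$, for otherwise $a^n-a^{n'}\in F$. By periodicity such a pair $n<n'$ exists. Choose it with $n'-n$ least. The cells $m^n,\dots,m^{n'-1}$ are distinct, and there are at least four of them because entry and exit sides differ. Their tiles form a loop.
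\end{proof}

\subsection{Proof of Theorem \ref{t4}}

Number the criteria so that $\{1,\dots,r+1\}$ is a minimal decisive set, with $r\ge3$. Write points as triples: a part $\bar x\in\RR^r$, then coordinate $r+1$, which we call the \emph{level}, and then the remaining coordinates. Let $\mathbf1$ denote a vector of ones.

Take $C$ and $S$ from Proposition \ref{p2}. Let $H$ be an integer larger than $qr$ and than the norm of every element of $C\cup S$. For $j=1,\dots,r$, let $\zeta^j\in\ZZ^r$ have the entry $-rH$ in coordinate $j$ and $H$ elsewhere. The set $B$ consists of $0$, the point $b^\circ=(0,-1,0)$, and the points
\[
(-v,0,-\mathbf1),\qquad(-c,1,-\mathbf1),\qquad(\zeta^j,2,0),\qquad(\zeta^j+q\mathbf1,\,2+q,\,0)+\gamma^i,
\]
for $v\in S$, $c\in C$, $1\le j\le r$ and $1\le i\le q$. We refer to these as the four \emph{types}.

Every point of the four types is dominated in $B$. The point $(\zeta^1,2,0)$ beats those of the first two types in all coordinates but one, which is decisive because no criterion has a veto. A point of the fourth type beats the corresponding point of the third in coordinates $1,\dots,r+1$. The points of the fourth type form Condorcet cycles.

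Suppose there is a circuit whose terms have coordinate sum zero, and let $A$ consist of the points $(a^n,0,0)$. No element of $B$ has a positive coordinate beyond the level. By minimality, a point $z+b$ with $z\in A$ can dominate a point of $A$ only by beating it in all of $1,\dots,r+1$. The level of $b$ must then be positive. The second type is excluded because no difference lies in $F$. The third and fourth are excluded because $\bar b$ has negative coordinate sum. Finally, $(a^n,0,0)+b^\circ$ is dominated by $(a^{n+1}-v,0,-\mathbf1)$ for a suitable $v\in S$. So $A$ absorbs $B$.

Conversely, let $A$ absorb $B$, and let $A_0$ be the set of its points of least level. Because of the points of the second type, $\bar z-\bar a\notin F$ for all $z,a\in A_0$.

Fix $a\in A_0$. The point $a+b^\circ$ is not in $A$, so it is dominated by some $x=z+b$ with $z\in A$ and $b\in B$. Let $J$ be the decisive set of coordinates in which $x$ beats it. Since $x$ does not dominate $a$, the level of $x$ is at most that of $a$. The level of $b$ is therefore at most zero. We cannot have $b=b^\circ$, for then $z$ would dominate $a$. So $b$ is zero or of the first type, and $z\in A_0$.

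If some $j\le r$ were missing from $J$, then $z+(\zeta^j,2,0)$ would beat $a$ in every coordinate of $J$, which is impossible. Hence $\bar z+\bar b>\bar a$. Since $F$ contains every positive vector, $b\ne0$. So $\bar z-\bar a>v$ for some $v\in S$.

We have found such a successor $z\in A_0$ for every $a\in A_0$. As $A_0$ is finite, following successors produces a circuit. By Proposition \ref{p2}, $B$ is absorbable exactly when the tiles admit a loop. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alur, R., \& Henzinger, T.A. (1994). A really temporal logic. \emph{Journal of the ACM, 41}(1), 181--204.
\item Aubrun, N., \& Bitar, N. (2023). Domino snake problems on groups. In \emph{Fundamentals of Computation Theory (FCT 2023)}. Springer.
\item Chan, C.-Y., Jagadish, H.V., Tan, K.-L., Tung, A.K.H., \& Zhang, Z. (2006). Finding $k$-dominant skylines in high dimensional space. In \emph{Proceedings of ACM SIGMOD}, 503--514.
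\item Ehrgott, M. (2005). \emph{Multicriteria optimization}. Springer.
\item Funke, D., Hespe, D., Sanders, P., Storandt, S., \& Truschel, C. (2025). Pareto sums of Pareto sets: Lower bounds and algorithms. \emph{Algorithmica}.
\item Gokaj, G., K\"unnemann, M., Storandt, S., \& Truschel, C. (2026a). Approximating Pareto sum via bounded monotone min-plus convolution. arXiv:2603.25449.
\item Gokaj, G., Marianczuk, L., \& Truschel, C. (2026b). Output-sensitive algorithms for Pareto sum. arXiv:2612.04317.
\item Kari, J. (2003). Infinite snake tiling problems. In \emph{Developments in Language Theory (DLT 2002)}, Lecture Notes in Computer Science 2450, 67--77. Springer.
\item Kerb\'er\'en\`es, A., Vanderpooten, D., \& Vanpeperstraete, J.-M. (2023). Computing efficiently the nondominated subset of a set sum. \emph{International Transactions in Operational Research, 30}(6), 3455--3478.
\item Klamroth, K., Lang, B., \& Stiglmayr, M. (2024). Efficient dominance filtering for unions and Minkowski sums of non-dominated sets. \emph{Computers \& Operations Research, 163}, 106506.
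\item May, K.O. (1954). Intransitivity, utility, and the aggregation of preference patterns. \emph{Econometrica, 22}(1), 1--13.
\item Mifrani, A. (2024). Efficient points in a sum of sets of alternatives. arXiv:2412.16331.
\item Minsky, M.L. (1967). \emph{Computation: Finite and infinite machines}. Prentice-Hall.
\item Moskowitz, H. (1975). A recursion algorithm for finding pure admissible decision functions in statistical decisions. \emph{Operations Research, 23}(5), 1037--1042.
\item Roy, B. (1968). Classement et choix en pr\'esence de points de vue multiples. \emph{Revue fran\c caise d'informatique et de recherche op\'erationnelle, 2}(8), 57--75.
\item White, D.J. (1980). Generalized efficient solutions for sums of sets. \emph{Operations Research, 28}(3), 844--846.
\item Yu, P.-L. (1985). \emph{Multiple-criteria decision making: Concepts, techniques, and extensions}. Plenum Press.
\end{list}

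\end{document}
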